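# The cost of dropping constraints in exchange methods that add the earliest violated time

Claude

*Autonomous unpublished manuscript*

**Abstract** Exchange methods for semi-infinite programming (SIP) drop inactive constraints in order to keep their subproblems small. This paper bounds the price of doing so. We consider linear problems with $n$ variables whose time-dependent constraint is tested on a grid of $m+1$ times. The method starts from the empty set and adds the earliest violated time at each iteration. It may drop any constraints whose removal leaves the current iterate optimal. If at most $M$ times are held, where $2n+2\le M\le m/(36n^2)$, then the best dropping rule needs between $m(m/M)^{\lfloor (n-1)/2\rfloor}$ and $m(m/M)^{n-1}$ subproblems in the worst case, for fixed $n\ge4$ and up to constant and logarithmic factors. The lower exponent rises to $n-2$ for bounded $M$, and to $n-3$ for $M\ge m^{1-1/n}$. The lower bounds hold even for rules that know the whole problem in advance. A trade-off with exponent about $n/4$ remains when the constraint has curvature at most one in time and violations up to $m^{-2}$ are ignored.

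**Keywords** Semi-infinite programming (SIP) · Exchange method · Active set strategy · Transient stability constraint · Lower bound

## 1 Introduction

In optimal power flow with transient stability constraints (OTS), an operating point $w$ determines the trajectory that follows a disturbance, and this trajectory has to respect given limits throughout a study period. Once the trajectory is eliminated as in Chen et al. [7], the problem takes the form

$$\min_{w\in W} f(w)\quad\text{s.t.}\quad h(w,t)\le0,\quad t\in[0,1].\tag{1.1}$$

Here $W\subset\mathbb R^n$ collects the steady-state constraints, and time has been rescaled.

Tong, Wu and Zhou [14], building on [17], solve (1.1) by an exchange method. They impose the constraint at finitely many times, solve this subproblem, and add a time at which the violation exceeds a tolerance $\delta_k$. Two devices are meant to lower the cost. The added time need not maximize the violation, and inactive times are dropped whenever the tolerance is reduced. Their Theorem 3.1 gives subsequential convergence to a KKT point under a boundedness assumption. Nothing is dropped between two reductions of the tolerance, so the working set can still become as large as a full discretization.

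This paper asks how much a better dropping rule could save. We test the constraint on a grid of $m+1$ times and add the earliest violated one. This is what a simulation does if it stops at the first violation. It also fits the setting of [14], whose Assumption 2.1 makes the algebraic equations regular only where the limits hold, so that the trajectory need not continue far beyond the first violation.

Let $N^*(n,m,M)$ be the worst-case number of subproblems on linear problems, when the dropping decisions are the best possible and at most $M$ times are held. For $n\ge4$ and $2n+2\le M\le m/(36n^2)$ we prove

$$c_n\,m\left(\frac mM\right)^{\lfloor (n-1)/2\rfloor}\le N^*(n,m,M)\le m\left(\frac{Cnm\ln m}{M}\right)^{n-1}.\tag{1.2}$$

The exponent on the left improves to $n-2$ for bounded $M$, and to $n-3$ for $M\ge m^{1-1/n}$. Without dropping, $m+2$ subproblems suffice. Thus shrinking the subproblems by a factor $s$ multiplies their worst-case number by $s^{\Theta(n)}$, up to the factors displayed in (1.2).

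Conditions under which constraints can be dropped without losing convergence go back to Topkis [15] and Eaves and Zangwill [10]; see [19, 20] for later results under convexity assumptions. The closest lower bounds known to us concern the simplex method. Keeping only a basis and adding the first violated constraint is essentially the dual simplex method with the least-index rule. That rule is exponential [3], by a deformed product construction [1, 11]. These bounds concern one particular way of dropping constraints, whereas (1.2) concerns all of them, with $M$ up to a fixed fraction of $m$.

Other lower bounds have different sources. The exponential example in [16] uses an index set of growing dimension, and the bound in [4] hides the coefficients from the algorithm. Trade-offs between memory and work are known for streaming linear programming [2, 6] and for convex problems given by oracles [5, 12, 18]. In those models the algorithm is free to choose its sample or its query point, and memory polynomial in $n$ and in logarithmic parameters already permits polynomially many rounds.

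We borrow three ideas. Small couplings between successive variables come from deformed products [1, 11]. Cyclic requests that defeat any cache are standard in the theory of paging [13]. The upper bound uses the sampling arguments of Clarkson and Shor [8, 9]. The main new step is to build the cyclic requests into a linear program using between one and two variables for each factor $m/M$.

Section 2 states the method. Section 3 proves the lower bounds and Sect. 4 the upper bound. Section 5 gives an example with bounded curvature, and Sect. 6 contains some comments. We write $\|\cdot\|$ for the Euclidean norm. Strings and vectors are compared lexicographically. The constants $C,C_1,C_2,c_0$ are absolute, and $c_n,c_{n,M}>0$ depend only on their subscripts.

## 2 Exchange method with bounded working sets

### 2.1 Linear SIP problem

We take (1.1) to be feasible, with $W$ a compact box, $f$ affine, and $h$ affine in $w$ and $C^\infty$ in $t$. Such a problem is a special case of the OTS model (1.3) of [14]. The control is $w$, the only dynamic state is a clock, and $h$ is the limit function.

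Let $G=\{0,1/m,\dots,1\}$. For $\Omega\subset G$, the subproblem is

$$\mathrm{LP}(\Omega):\qquad\min_{w\in W}f(w)\quad\text{s.t.}\quad h(w,t)\le0,\quad t\in\Omega.$$

Its optimal value is denoted by $\operatorname{val}(\Omega)$.

### 2.2 Iterative approach

**Algorithm 2.1**

*Step 0.* Fix $\delta>0$. Set $\Omega_0=\emptyset$ and $k=0$.

*Step 1.* Choose a solution $w^k$ of $\mathrm{LP}(\Omega_k)$.

*Step 2.* Choose $\delta_k\in[0,\delta]$. Let $t_k$ be the earliest $t\in G$ with $h(w^k,t)>\delta_k$. Stop if there is none.

*Step 3.* Choose $E_k\subset\Omega_k$ such that $w^k$ solves $\mathrm{LP}(E_k)$. Set $\Omega_{k+1}=E_k\cup\{t_k\}$, increase $k$ by one, and go to Step 1.

We add three explanations.

(i) A *run* is any sequence of admissible choices. The choices may depend on the entire problem. A run has *memory $M$* if $|\Omega_k|\le M$ for all $k$. Its *length* $N$ is the number of subproblems solved, which is infinite if the run never stops.

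(ii) Step 3 allows keeping all times, only the active times, or anything in between. It therefore includes the strategy of [14]. It also implies
$$\operatorname{val}(\Omega_k)=\operatorname{val}(E_k)\le\operatorname{val}(\Omega_{k+1}).\tag{2.1}$$

(iii) We define $N^*(n,m,M)$ as the supremum, over the problems of Sect. 2.1, of the least length of a run with memory $M$. Scaling $h$ shows that it does not depend on $\delta$.

## 3 Lower bounds

We construct linear programs on which Algorithm 2.1 behaves like a counter with $L+1$ digits. Each digit is advanced by adding constraints from a bundle. Whenever a slower digit advances, a small coupling term directs the next digit to another bundle. The bundles are requested cyclically, so most of them have been forgotten by the time they are needed again.

### 3.1 A labelled counter and its constraints

Fix positive integers $L,R_0,\dots,R_L$. A *node* of level $j\in\{0,\dots,L\}$ is a string $(i_0,\dots,i_{j-1})$ with $1\le i_l\le R_l$. There are $\Pi_j=R_0\cdots R_{j-1}$ such nodes, and we number them in order from zero. For $j<L$, the $i$th child of node number $a$ then has number $R_ja+i-1$.

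Every node of level $j\ge1$ has a *label* in $\mathbb Z^q$, where $q\in\{1,2\}$. The root has label $0$. Let $A_j$ be the set of labels at level $j$.

**Assumption 3.1** There are an integer $K\ge2LM$, a number $\pi\in[0,1/32]$, and linear maps $z_1,\dots,z_L:\mathbb R^r\to\mathbb R^q$ with the following properties.

(A1) The label of the $i$th child of a level-$j$ node with label $\alpha$ depends only on $j,\alpha,i$. We denote it by $\sigma_j(\alpha,i)$.

(A2) Nodes of one level whose numbers differ modulo $K$ have different labels.

(A3) For every path from the root to level $L$, with labels $\alpha_1,\dots,\alpha_L$, some $x\in[0,1]^r$ satisfies $\|z_j(x)-\alpha_j\|^2\le\pi$ for all $j$.

Let $Z$ bound the norms of all labels and of all $z_j(x)$ with $x\in[0,1]^r$. Put $Y=Z^2+1$. The variables are
$$w=(x,y_0,\dots,y_L)\in W=[0,1]^r\times[0,Y]^{L+1}.$$
Choose parameters
$$\eta=\frac1{32},\qquad\gamma=\frac{\eta}{\max_jR_j},\qquad0<\lambda\le\frac\gamma8,\qquad\varepsilon=\frac\lambda{5Y},$$
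and take the objective
$$f(w)=y_0+\frac{\lambda\varepsilon^L}{LY}\sum_{j=1}^L(Y-y_j).\tag{3.1}$$
Then $y_0\le f(w)\le y_0+\lambda\varepsilon^L$ on $W$.

For $j\ge1$, $\zeta\in\mathbb R^q$ and $\alpha\in A_j$, define the affine functions
$$T_{j,\zeta}(w)=y_j-2\zeta^Tz_j(x)+\|\zeta\|^2=y_j-\|z_j(x)\|^2+\|z_j(x)-\zeta\|^2,\qquad D_{j,\alpha}=T_{j,\alpha}-\pi.$$
Set $D_{0,0}=y_0$. On $W$ we have $|D_{j,\alpha}|\le5Y$, and hence $|\varepsilon D_{j,\alpha}|\le\lambda$.

There are two kinds of constraints. The *walls* are
$$D_{j,\alpha}\ge0,\qquad T_{j,\alpha+e/2}\ge0\qquad(j\ge1,\ \alpha\in A_j),\tag{3.2}$$
where $e$ runs over the $2q$ signed coordinate vectors. The *cuts* are
$$g_{j,\alpha,i}:=i\gamma-D_{j,\alpha}+\varepsilon D_{j+1,\sigma_j(\alpha,i)}\le0\qquad(0\le j\le L,\ \alpha\in A_j,\ 1\le i\le R_j),\tag{3.3}$$
where the last term is omitted for $j=L$. All walls and cuts hold strictly when $y_0=\dots=y_L=Y$.

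A point of $W$ is *settled* if every left-hand side in (3.2) is at least $-\lambda$. Let
$$W_0=\{w\in W:\ y_j\ge\|z_j(x)\|^2\text{ and }D_{j,\alpha}(w)\ge0\text{ for all }j\ge1,\ \alpha\in A_j\}.$$
An affine inequality $g\le0$ is *harmless* if it holds on $W_0$ and $g$ is nonincreasing in $y_1,\dots,y_L$. Every wall is harmless. We identify a grid time with the inequality it carries, up to a positive factor.

Let $\Omega$ be a finite set of cuts and harmless inequalities. Its *address* $(i_0,\dots,i_L)$ is defined as follows. Start with $\alpha_0=0$. Let $i_j$ be the largest $i$ for which the cut $g_{j,\alpha_j,i}$ belongs to $\Omega$, with $i_j=0$ if there is none. If $i_j\ge1$ and $j<L$, continue with $\alpha_{j+1}=\sigma_j(\alpha_j,i_j)$. Otherwise put $J=j$ and set all later digits to zero.

The pairs $(j,\alpha_j)$ with $j\le J$ form the *chain* of $\Omega$. Put
$$v_j=\sum_{l=j}^J\varepsilon^{l-j}i_l\gamma\qquad(0\le j\le J).$$
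Then $0\le v_j\le2\eta$ and $0\le v_j-i_j\gamma\le2\eta\varepsilon\le\lambda$.

**Lemma 3.1** *Under Assumption 3.1, $\operatorname{val}(\Omega)\le v_0+\lambda\varepsilon^L$. If a solution $w$ of $\mathrm{LP}(\Omega)$ is settled, then also:*

(a) $\operatorname{val}(\Omega)\ge v_0-\lambda\varepsilon^J$.

(b) *$g_{j,\alpha,i}(w)\le0$, unless $(j,\alpha)$ is in the chain and $i>i_j$.*

(c) *$|g_{j,\alpha_j,i_j+1}(w)-\gamma|\le3\lambda$ whenever $j\le J$ and $i_j<R_j$.*

*Proof* (i) We first construct a feasible point. Extend the node $(i_0,\dots,i_{J-1})$ to level $L$ and take $x$ from (A3). For $j\le J$, choose $y_j$ so that $D_{j,\alpha_j}=v_j$. For $j>J$, take $y_j=Y$. If $1\le j\le J$, then
$$y_j-\|z_j(x)\|^2=\pi-\|z_j(x)-\alpha_j\|^2+v_j\in[0,3\eta].$$
Every other label $\alpha$ of such a level satisfies $D_{j,\alpha}\ge(1-\sqrt\pi)^2-\pi>1/2$. At levels $j>J$ we have $D_{j,\alpha}\ge1-\pi>1/2$. The point therefore lies in $W_0$ and satisfies all harmless inequalities.

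A cut off the chain has value at most $\eta-1/2+\lambda<0$. A cut on the chain has value zero if $i=i_j$, and at most $-\gamma+\lambda<0$ if $i<i_j$. So the point is feasible, and (3.1) gives the upper bound on $\operatorname{val}(\Omega)$.

(ii) Let $w$ be a settled solution, and put $e_j=D_{j,\alpha_j}(w)-v_j$. The cuts of the chain give $e_j\ge\varepsilon e_{j+1}$ for $j<J$. Moreover $e_J\ge-\lambda$. This follows from a wall or from $y_0\ge0$ if $i_J=0$, and from the last cut otherwise. Hence $e_j\ge-\lambda\varepsilon^{J-j}$, which proves (a).

Part (i) gives $e_0\le\lambda\varepsilon^L$, so $e_j\le\varepsilon^{-j}e_0\le\lambda$. Consequently
$$|D_{j,\alpha_j}(w)-i_j\gamma|\le2\lambda\qquad(j\le J).\tag{3.4}$$
This proves (c). It also proves (b) for chain cuts with $i<i_j$. Those with $i=i_j$ belong to $\Omega$ and are satisfied.

(iii) It remains to show that $D_{j,\alpha}(w)>2\eta$ off the chain, because the corresponding cuts then have value below $-\eta+\lambda<0$.

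Suppose that $j\ge1$ and $D_{j,\alpha}(w)\le2\eta$. Since
$$T_{j,\alpha+e/2}=T_{j,\alpha}+\tfrac14-e^T(z_j-\alpha),$$
each coordinate of $z_j(x)-\alpha$ has modulus at most $1/4+\pi+2\eta+\lambda<1/2$. At most one integer label of a level can have this property. For $1\le j\le J$, that label is $\alpha_j$ by (3.4).

For $j>J$ we use induction. All cuts of level $j-1$ in $\Omega$ are off the chain, since $i_J=0$. They therefore hold strictly. No other inequality of $\Omega$ is harmed by increasing $y_j$, and such an increase lowers $f$. Hence $y_j=Y$, and $D_{j,\alpha}(w)>1/2$ for all $\alpha\in A_j$. □

### 3.2 Counting the iterations

The address is *full* if it equals $(R_0,\dots,R_L)$. If it is not full, let $j\le J$ be the largest level with $i_j<R_j$, and call $g_{j,\alpha_j,i_j+1}$ the *next cut*.

A run is *orderly* if each of its iterations is of one of the following types:

1. A harmless inequality is added.
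2. The iterate is settled, and the next cut is added.
3. The iterate is settled, the address is full, and the run stops.

Iterations of types 2 and 3 are called *principal*.

**Proposition 3.1** *Under Assumption 3.1, every orderly run with memory $M$ has length at least $\frac12R_0R_1\cdots R_L$.*

*Proof* We may assume that the run stops.

(i) Let $k$ be principal, with address $I=(i_0,\dots,i_L)$. Suppose that a set $\Omega'$ of cuts and harmless inequalities has a smaller address, with the first difference at level $l$. Then $l\le J$, and the quantities $v_0$ and $v_0'$ of the two sets satisfy
$$v_0-v_0'\ge\varepsilon^l(\gamma-\lambda)>\lambda\varepsilon^J+\lambda\varepsilon^L.$$
Lemma 3.1 gives $\operatorname{val}(\Omega')<\operatorname{val}(\Omega_k)$. By (2.1), the set $E_k$ and all later working sets therefore have address at least $I$.

Removing inequalities cannot increase an address, so $E_k$ has address exactly $I$. If the cut added at iteration $k$ has level $j$, the address of $\Omega_{k+1}$ begins with $(i_0,\dots,i_{j-1},i_j+1)$.

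Let $I'$ be the address at the following principal iteration. No cut is added in between, so $I'$ lies between $I$ and the address of $\Omega_{k+1}$. By the choice of $j$, either $i_j=0$ or all digits of $I$ after level $j$ are maximal. In both cases $I$ is the largest address beginning with $(i_0,\dots,i_j)$. Thus
$$I'=I\qquad\text{or}\qquad I'\text{ begins with }(i_0,\dots,i_{j-1},i_j+1).\tag{3.5}$$

(ii) A node is *current* at a principal iteration if the address begins with it, and *visited* if it is ever current. A visited node of level $j$ is *fresh* if digit $j$ is zero when the node first becomes current. Let $F_j$ be the number of fresh nodes of level $j$. Since $\Omega_0=\emptyset$, we have $F_0=1$.

By (3.5), while a level-$j$ node remains current, digit $j$ rises by at most one at a time. The node can cease to be current, or the run can stop, only when this digit equals $R_j$. For a fresh node the digit therefore takes every value $0,\dots,R_j$. At least $R_j$ cuts of level $j$ are added while the node is current, and all its children are visited if $j<L$.

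(iii) Fix $j\ge1$ and divide the nodes of level $j$ into consecutive blocks of $K$ nodes, the last block possibly shorter. Consider a block with a visited node. Let $k_*$ be the first principal iteration at which one of its nodes is current.

Suppose that a node $a$ of the block first becomes current at iteration $k$ and is not fresh. Then $\Omega_k$ contains a level-$j$ cut with the label of $a$. Any level-$j$ cut added during iterations $k_*,\dots,k-1$ has the label of an earlier node of the same block. By (A2), that label differs from the label of $a$. So the cut in question was already in $\Omega_{k_*}$.

Different nodes of the block require different cuts. Hence at most $M$ visited nodes of the block fail to be fresh. In the first block none fails, since no level-$j$ cut is added before its iteration $k_*$. There are at most $\Pi_j/K$ other blocks, and so
$$F_j\ge R_{j-1}F_{j-1}-M\Pi_j/K.$$
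Dividing by $\Pi_j$ and summing gives $F_L/\Pi_L\ge1-LM/K\ge1/2$. By (ii), the run adds at least $R_LF_L\ge\frac12R_0\cdots R_L$ cuts. □

### 3.3 The trade-off

The simplest labelling uses one coordinate of $x$ for each level. To come close to one variable per digit, we let $d$ levels share one or two coordinates.

**Theorem 3.1** *Let $n\ge3$, $m\ge M\ge1$ and $d\ge1$ be integers, and let $\delta>0$. Define $L$ and $R$ in either of the following ways:*

(i) $\displaystyle L=n-1-\Big\lceil\frac{n-1}{d+1}\Big\rceil,\qquad R=\Big\lfloor\frac m{12n(2nM)^d}\Big\rfloor$;

(ii) $\displaystyle L=n-1-2\Big\lceil\frac{n-1}{d+2}\Big\rceil,\qquad R=\Big\lfloor\frac m{36n^2M}\Big\rfloor$, *provided that $L\ge1$ and $(m/M)^d\le m$.*

*Then there is a problem as in Sect. 2.1, with $n$ variables and a Slater point, on which every run of Algorithm 2.1 with memory $M$ has length*
$$N\ge\frac m4R^L.$$

*Proof* We may assume $R\ge1$. Take $R_0=\lceil m/2\rceil$ and $R_1=\dots=R_L=R$. Divide the levels $1,\dots,L$ into consecutive groups of $d$ levels, the last group possibly shorter.

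Both labellings use the following code. Given $K$, put $B=8K$. For a word with letters in $\{0,\dots,K-1\}$, write
$$\langle b_1\dots b_p\rangle=\sum_{l=1}^pb_lB^{p-l},$$
with value zero for the empty word. If $x=\sum_{l=1}^sb_lB^{-l}$ and $0\le p\le s$, then
$$0\le B^px-\langle b_1\dots b_p\rangle\le\frac{K-1}{B-1}\le\frac18.\tag{3.6}$$
We take $\pi=1/32$ in both cases.

*Labels for (i).* Let $K=2LM$ and $q=1$. Consider a node at the $p$th level of its group. Let $b_1,\dots,b_p$ be the numbers, reduced modulo $K$, of the nodes of its path within the group, ending with the node itself. Its label is $\langle b_1\dots b_p\rangle$.

The last letter is the residue of the node, which gives (A2). This residue and $i$ determine the residue of the $i$th child, which gives (A1). Assign one coordinate $x'$ to the group and let $z_j=B^px'$. Then (3.6) gives (A3). Here $|A_j|\le K^d$ and
$$r=\lceil L/d\rceil\le\lceil(n-1)/(d+1)\rceil.$$

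*Labels for (ii).* The hypothesis gives $R^{d-1}\le(m/M)^{d-1}\le M$. Put
$$K_0=\lceil2LM/R^{d-1}\rceil,\qquad K=K_0R^{d-1},$$
so that $2LM\le K\le3LM$. Let $q=2$.

Consider a node lying $p$ levels below the first level of its group, where $0\le p<d$. If its ancestor at that first level has number $a_0$, its own number is
$$a=a_0R^p+\sum_{l=1}^pb_lR^{p-l},\qquad0\le b_l<R.$$
Write the residue of $a_0$ with its least significant digit first:
$$a_0\bmod K=u_1+K_0(u_2+u_3R+\dots+u_dR^{d-2}),\qquad0\le u_1<K_0,\quad0\le u_l<R\ \ (l\ge2).$$
The label of the node is
$$\big(\langle u_1\dots u_{d-p}\rangle,\ \langle b_1\dots b_p\rangle\big).$$
Thus each step down within a group forgets one old digit and records one new digit.

The first component encodes $a_0$ modulo $K/R^p$. At a given level, the label therefore determines $a\bmod K$ and is determined by it. This proves (A1), (A2) and $|A_j|\le K$.

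Assign two coordinates $x',x''$ to the group and let $z_j=(B^{d-p}x',B^px'')$. For a given path, take $x'=\sum_lu_lB^{-l}$ and $x''=\sum_lb_lB^{-l}$, using all its digits within the group. By (3.6) the squared error is at most $2/64=\pi$, which gives (A3). Here
$$r=2\lceil L/d\rceil\le2\lceil(n-1)/(d+2)\rceil.$$

*The time-dependent constraint.* In both cases $r+L+1\le n$, and we add unused variables if necessary. Take $\lambda=\gamma/8$. There are at most five walls for each label. By the choice of $R$, the total number of walls and cuts is at most
$$R_0+6LR\max_j|A_j|\le\lceil m/2\rceil+m/2\le m+1.$$

Place them on $G$ in the following order. First come the walls, written as inequalities "$\le0$" and multiplied by $\delta/\lambda$. Then come the cuts, multiplied by $2\delta/\gamma$, in decreasing order of level and, within a level, in increasing order of $i$. The remaining grid times carry the constant $-\delta$.

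Between grid times, interpolate with a smooth partition of unity, so that each $h(\cdot,t)$ is a convex combination of the two neighbouring grid functions. Any point of $W$ with all $y_j=Y$ satisfies $h<0$ on $[0,1]$.

We show by induction that every run is orderly. If a wall is selected, the iteration is of type 1. Otherwise every wall has $h\le\delta_k\le\delta$, so the iterate is settled. If the address is full, Lemma 3.1(b) shows that the run stops. If it is not full, Lemma 3.1(b) shows that all cuts placed before the next cut are satisfied. By Lemma 3.1(c), the next cut has
$$h\ge\frac{2\delta}\gamma(\gamma-3\lambda)=\frac54\delta>\delta_k,$$
so it is selected. Proposition 3.1 now gives $N\ge\frac12R_0R^L\ge\frac m4R^L$. □

## 4 A random dropping rule

This section shows that a simple rule comes close to the lower bounds.

For $\Omega\subset G$, let $w(\Omega)$ be the feasible point of $\mathrm{LP}(\Omega)$ that minimizes $(f(w),w_1,\dots,w_n)$ lexicographically. Some $\Lambda\subset\Omega$ with $|\Lambda|\le n$ satisfies $w(\Lambda)=w(\Omega)$, and we call it a *basis*. Indeed, the points of $W$ that precede $w(\Omega)$ in this order form a convex set, which misses the intersection of the half-spaces of $\Omega$. By Helly's theorem it already misses the intersection of at most $n$ of them.

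**Algorithm 4.1** Run Algorithm 2.1 with $w^k=w(\Omega_k)$ and $\delta_k=\delta$. When a time is first selected, mark it independently with probability
$$\rho=\frac{M-n-1}{4(m+1)}.$$
Let $E_k$ consist of a basis of $\Omega_k$ and all marked times of $\Omega_k$.

**Theorem 4.1** *Let $n\ge2$ and $2n+2\le M\le m$. On every problem of Sect. 2.1, with probability at least $1/2$, Algorithm 4.1 has memory $M$ and length*
$$N\le m\left(\frac{Cnm\ln m}M\right)^{n-1}.$$

*Proof* (i) We have $w(E_k)=w^k$, and $w^k$ violates the constraint at $t_k$. So the iterates increase strictly in the order above. They are distinct members of the set
$$X=\{w(\Lambda):\Lambda\subset G,\ |\Lambda|\le n\},\qquad|X|\le(m+2)^n.$$
The expected number of marks is at most $(M-n-1)/4$. By Markov's inequality, the memory exceeds $M$ with probability at most $1/4$.

(ii) Put $\nu=\lceil\rho^{-1}\ln(4(m+2)^n)\rceil$. Call $t$ a *violator* of $w$ if $h(w,t)>0$. Each mark is drawn after its time has been selected. For fixed $w\in X$, the probability that $\nu$ distinct violators are selected and the first $\nu$ of them are all unmarked is therefore at most $(1-\rho)^\nu\le1/(4|X|)$.

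With probability at least $3/4$, this happens for no $w\in X$. An iterate satisfies all constraints marked before it. On this event, each iterate therefore has fewer than $\nu$ violators among the previously selected times.

(iii) Fix a run with this property. Let $\tau_1,\tau_2,\dots$ be its distinct selected times, in order of first selection. For each $k\ge1$ choose a basis $\Lambda_k\subset\Omega_k$. It is nonempty, because $w^k\ne w(\emptyset)$. Assign $k$ to the largest $l$ with $\tau_l\in\Lambda_k$.

For fixed $l$, form an auxiliary random set $S$ that contains $\tau_l$ and contains each of $\tau_1,\dots,\tau_{l-1}$ independently with probability $1/\nu$. Suppose $k$ is assigned to $l$. If $S$ contains $\Lambda_k$ and no violator of $w^k$, then $w(S)=w^k$. Hence
$$\Pr\{w(S)=w^k\}\ge\nu^{1-n}(1-1/\nu)^{\nu-1}\ge\nu^{1-n}/3.$$
These events are disjoint for different $k$. So at most $3\nu^{n-1}$ iterations are assigned to each $l$, and
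$$N\le1+3(m+1)\nu^{n-1}.$$
Since $\rho\ge M/(16m)$, the stated bound follows. □

The proof does not use that $t_k$ is the earliest violated time. It applies to any selection of violated grid times that does not know future marks.

**Corollary 4.1** *Fix $n\ge4$ and let $2n+2\le M\le m/(36n^2)$. Then (1.2) holds, and so do the following statements.*

(a) *For fixed $M$ and large $m$, $N^*\ge c_{n,M}\,m^{n-1}$.*

(b) *If $M\ge m^{1-1/n}$, then $N^*\ge c_n\,m(m/M)^{n-3}$.*

(c) *If $M=\lceil m^\beta\rceil$ with $0<\beta<1$, then*
$$\theta(\beta)n-3\le\liminf_{m\to\infty}\frac{\ln(N^*/m)}{\ln(m/M)}\le\limsup_{m\to\infty}\frac{\ln(N^*/m)}{\ln(m/M)}\le n-1.$$
*Here $\theta(\beta)\ge1/2$ does not depend on $n$, and $\theta(\beta)\to1$ both as $\beta\to0$ and as $\beta\to1$.*

*Proof* All upper bounds follow from Theorem 4.1. For the lower bound in (1.2), use Theorem 3.1(i) with $d=1$. For (a), use it with $d=n-2$. For (b), use Theorem 3.1(ii) with $d=n-3$.

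For (c), note that $L\ge nd/(d+1)-2$ in case (i) and $L\ge nd/(d+2)-3$ in case (ii). With $d_\beta=\lfloor1/(1-\beta)\rfloor$, we may therefore take
$$\theta(\beta)=\max\left\{\max_{1\le d<1/\beta}\frac d{d+1}\cdot\frac{1-d\beta}{1-\beta},\ \ \frac{d_\beta}{d_\beta+2}\right\}.$$
If case (ii) would give $L<1$, the bound claimed from it already follows from (1.2). The choice $d=1$ gives $\theta\ge1/2$. The choice $d=\lfloor\beta^{-1/2}\rfloor$ gives the limit at zero, and the second term gives the limit at one. □

## 5 An example with bounded curvature

In Theorem 3.1 the tolerance can be very small compared with the variation of $h$ between grid times. One might hope that the relaxed test of [14] removes the difficulty when the tolerance and the mesh are balanced.

If $|h_{tt}|\le1$, the balanced choice is $\delta=m^{-2}$. Linear interpolation has error at most $\delta/8$, so a point that passes the grid test has violation at most $9\delta/8$ on all of $[0,1]$. The next theorem shows that a trade-off persists in this situation.

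**Theorem 5.1** *Let $n\ge3$, $m\ge M\ge1$ and $\delta=m^{-2}$. There is a problem as in Sect. 2.1, with a Slater point and with $|h_{tt}|\le1$ on $W\times[0,1]$, on which every run of Algorithm 2.1 with memory $M$ and $\delta_k\equiv\delta$ has length*
$$N\ge\frac12\left\lfloor\frac{c_0}n\sqrt{\frac mM}\right\rfloor^{\lfloor(n-1)/2\rfloor}.$$
*Moreover, $\max_{t\in[0,1]}h(w^0,t)<2\delta$.*

By the last statement, nothing is gained by first passing through tolerances of size at least $2\delta$, since no time would be added at those stages.

*Proof* (i) *Parameters.* Let $L=\lfloor(n-1)/2\rfloor$ and $K=2LM$. Let $R$ be the base of the power in the statement, and assume $R\ge1$. Take $R_0=1$ and $R_1=\dots=R_L=R$. Label each node by its number modulo $K$. Assumption 3.1 holds with $q=1$, $r=L$, $z_j=Kx_j$ and $\pi=0$. We take $Z=K$, and note that $\gamma=\eta/R$.

Let $\varphi(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$, and $\varphi(s)=0$ otherwise. Then $\varphi(0)=1$ and $0\le\varphi(s)\le1-s^2$ on $[-1,1]$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and has support in $(-2,3)$. Put
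$$C_1=12\max|\varphi''|,\qquad\mu=\frac1{4C_1},\qquad\lambda=\frac{\mu\gamma}8,\qquad\omega=\frac{1+\mu}\gamma,\qquad Q=\sqrt{C_1R},\qquad P=C_2R.$$
Here $C_2\ge64C_1$ is an even integer chosen below. Note that $\mu<1$ and $P\ge64Q^2$.

(ii) *Construction.* We set $h(w,t)=\delta H(w,mt)$. The grid then corresponds to the integers, the test becomes $H>1$, and the curvature condition becomes $|H_{\tau\tau}|\le1$.

The function $H$ is a concatenation of pieces. Each piece has a local coordinate $\tau\in[-2KP,3KP]$ and the form
$$H=\chi(\zeta/K)\,S(w,\tau)-\big(1-\chi(\zeta/K)\big),\qquad\zeta=\tau/P.$$
The *wall piece* of level $j\ge1$ has $S=-T_{j,\zeta}/\lambda$. The *cut piece* $(j,i)$ has
$$S=\omega\Big[-T_{j,\zeta}-\eta+\sum_{\alpha\in A_j}\varphi\Big(\frac{\tau-\alpha P}Q\Big)U_\alpha\Big],\qquad U_\alpha=\eta+D_{j,\alpha}+g_{j,\alpha,i},$$
where $T_{0,\zeta}$ means $y_0$. By (3.3), $\eta\le U_\alpha\le3\eta$ on $W$. The bumps have disjoint supports, on which $\chi=1$. At the centre $\tau=\alpha P$ we have $H=\omega g_{j,\alpha,i}$.

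Place the wall pieces first. Then place the cut pieces in decreasing order of $j$ and, within a level, in increasing order of $i$. The total length is
$$5KP(L+LR+1)\le30C_2L^2MR^2\le m,$$
provided $c_0$ is small enough in terms of $C_2$. Put $H=-1$ on the remainder of $[0,m]$. Each piece equals $-1$ near its ends, so $H$ is smooth. It is negative everywhere when all $y_j=Y$.

On a piece, $T_{j,\zeta}$ and its first two $\tau$-derivatives are $O(K^2)$, $O(K/P)$ and $O(P^{-2})$, with absolute constants. The first two $\tau$-derivatives of $\chi(\zeta/K)$ are $O((KP)^{-1})$ and $O((KP)^{-2})$. Both $\omega$ and $1/\lambda$ are $O(R)$. The terms without bumps therefore contribute $O(R/P^2)$ to $|H_{\tau\tau}|$, which is at most $1/2$ for large $C_2$. The bumps contribute at most
$$3\eta\omega\max|\varphi''|/Q^2\le1/2.$$
Hence $|h_{tt}|\le1$.

(iii) *The sides of a bump.* Let $w$ be settled, and let $\tau=\alpha P+\xi$ with $\xi$ an integer and $1\le|\xi|<Q$. Put $u=2|\xi|/P$. For $j\ge1$, the function $T_{j,\zeta}-\zeta^2$ is affine in $\zeta$. Taking the sign of $\xi$, we get
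$$T_{j,\zeta}=(1-u)T_{j,\alpha}+uT_{j,\alpha\pm1/2}-\tfrac14u(1-u)\ge(1-u)D_{j,\alpha}-u(\lambda+\tfrac14).$$
The resulting inequality also holds for $j=0$. Write $g=g_{j,\alpha,i}(w)$. Since $\varphi(\xi/Q)U_\alpha\le U_\alpha-\eta\xi^2/Q^2$,
$$\frac H\omega\le(1-u)g+u\left(U_\alpha-\eta+\lambda+\tfrac14\right)-\frac{\eta\xi^2}{Q^2}.$$
The middle term is at most $u/2=|\xi|/P\le\eta\xi^2/(2Q^2)$. Also $\omega\eta/(2Q^2)\ge2\mu$. Therefore
$$H\le\omega\max\{g,0\}-2\mu.\tag{5.1}$$

(iv) *Every run is orderly.* Every point outside the open supports of the bumps carries a harmless inequality. Suppose inductively that the working set consists of cuts and harmless inequalities, and that the present iteration does not select such a point.

Then $H\le1$ at all grid points of the wall pieces. Since $P$ is even, these points include $\zeta=\alpha$ and $\zeta=\alpha\pm1/2$ for every label. So the iterate is settled.

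If the address is full, Lemma 3.1(b) and (5.1) show that the run stops. Otherwise they show that no bump placed before that of the next cut has a grid point with $H>1$. For the next cut, Lemma 3.1(c) gives
$$1<(1+\mu)(1-3\mu/8)\le\omega g\le(1+\mu)(1+3\mu/8)\le1+2\mu.$$
By (5.1), the centre of its bump is the only grid point of that bump with $H>1$. So the next cut is selected. Proposition 3.1 gives $N\ge R^L/2$.

Finally, $w^0$ has $y_0=0$ and $y_j=Y$ for $j\ge1$. At this point only the piece of level zero takes positive values, and its maximum is at most $\omega(\gamma+\lambda)<2$. □

It follows that $\delta^{-1/2}$, the size of the plain discretization, is the critical order of the working set in this model. With $M=m+1$, at most $\delta^{-1/2}+2$ subproblems suffice in every dimension. With $M\le\delta^{-b}$ for a fixed $b<1/2$, the worst-case number grows as a power of $1/\delta$ whose exponent is at least proportional to $n$.

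## 6 Final comments

Under the earliest-violation rule, no refinement of the active set strategy of [14] can keep the subproblems much smaller than the discretization without a large worst-case increase in their number. This holds already for linear problems. Keeping a basis together with a random sample of the generated times attains the best exponent of $m/M$ to within two, both for bounded memory and for memory at least $m^{1-1/n}$. For intermediate memory the exponent is determined only up to a factor of about two, and its exact value remains open.

The lower bounds concern methods that start from the empty set, add the earliest violated grid time, and keep the current iterate optimal when they drop constraints. They do not cover methods that maximize the violation, aggregate constraints or regularize the objective. The examples belong to the general OTS model, but they have very small coupling coefficients and do not come from a physical network. Whether the same trade-off occurs for swing equations with realistic parameters is a further question.
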